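# On the Limits of Randomized LRU

Claude

*Autonomous unpublished manuscript*

**Abstract**

In their work on differentially private caching, Ghazi, Kumar, Manurangsi, Nelson, Sealfon, and Zhou show that a randomized version of Least Recently Used (LRU) is $O(\log^2 k)$-competitive for caches of size $k$, whereas Marker is $O(\log k)$-competitive. We ask what a policy that evicts by recency rank needs in order to close this gap. Our main result is a tight $\Omega(\log^2 k)$ lower bound, on $k+k^{1/4}$ pages, for every policy that chooses the rank from its own randomness and the sequence of hits and misses, even with unlimited memory. For policies that see all requests but draw the rank from one of $s$ fixed distributions, we show that the optimal ratio is $\Theta(\log k+(\log^2k)/s)$. For a finite-state policy that sees the ranks of hits, $(1+o(1))\log_2\log k$ bits beyond the recency order are necessary and sufficient for ratio $O(\log k)$. Finally, every single fixed rank distribution has ratio at least $(6/\pi^2-o(1))\ln^2k$. All of our lower bounds allow an additive term that is sublinear in the number of requests.

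## 1 Introduction

Many caches keep their pages in order of most recent use and consult this order to choose a victim. LRU always takes the oldest page, and its competitive ratio is $k$ [ST85]. Randomized algorithms can achieve $O(\log k)$, but the classical ones rely on additional information, such as which pages have been requested in the current phase [FKL+91, MS91]. It is natural to ask how much of this improvement is available by randomizing the position in the recency order from which the victim is taken.

This question arises in private caching. Ghazi et al. [GKM+] convert competitive caching algorithms into algorithms whose number of misses is differentially private (cost-DP). They apply the conversion to Marker and, with practice in mind, to a randomized LRU in which the chance of eviction grows with a page's age rank. They prove a ratio of $O(\log^2k)$ for the latter [GKM+, Theorem 1.6], so it yields a weaker private algorithm than Marker does. One could hope to remove the extra logarithm by choosing better probabilities, by varying them over time, or by adapting them to the observed miss rate. We show that none of these suffices, and that a very small amount of information about the ranks of hits does.

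### 1.1 Our Contributions

There are $n$ pages, the cache has size $k$ and starts empty, and an oblivious adversary fixes a sequence of $T$ requests. We write $\mathsf{OPT}$ for the offline optimum and $H_k=\sum_{i\le k}1/i$. An algorithm is $(\alpha,\beta)$-*competitive* if on every sequence it has at most $\alpha\cdot\mathsf{OPT}+\beta$ misses.

Our upper bounds hold in expectation with $\beta=0$. Our lower bounds have the following stronger meaning. A class of policies *has ratio at least* $\alpha_0$ if, for every $\alpha<\alpha_0$, every $\beta=o(T)$, and all sufficiently large $T$, no policy in the class is $(\alpha,\beta)$-competitive, either in expectation or with probability $0.99$. Here $k$ is fixed and the policy may depend on $T$. In particular, the polylogarithmic additive terms of [GKM+] are allowed.

**Rank Policies.** The *rank* of a cached page is its position in the recency order, with rank $1$ for the least recently requested page. A *rank policy* evicts only on a miss with a full cache, and does so by naming a rank. It is *memoryless* if the ranks are independent draws from one distribution on $[k]$.[^1] We study two much larger classes.

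**Definition 1.1** (Trace-driven policy). *A rank policy is* trace-driven *if the rank it names at time $t$ is a function of a random seed and of which of the first $t$ requests were misses.*

Such a policy knows its earlier choices and the entire hit/miss sequence, which is what the observer in the sequence-DP model of [GKM+] sees. There is no bound on its memory.

**Definition 1.2** (Menu). *A rank policy has a* menu of size $s$ *if there are $s$ distributions on $[k]$ such that, at each eviction, it selects one of them and draws the rank from it with fresh randomness. The selection may depend on the entire past, including the requests.*

**Main Results.** Our main theorem is that no use of the hit/miss sequence improves the order of the competitive ratio.

**Theorem 1.3.** *For $k\ge16$ and $n\ge k+k^{1/4}$, trace-driven policies have ratio $\Omega(\log^2k)$.*

The usual setting of $k+1$ pages cannot give this bound. Whenever $n-k=o(\log k)$, there is a trace-driven policy with ratio $o(\log^2k)$ (Proposition 4.3).

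Next, we determine the value of having several rank distributions to choose from.

**Theorem 1.4.** *For $k\ge16$, $n\ge k+1$, and $s\ge1$, policies with a menu of size $s$ have ratio $\Omega((\log^2k)/s)$.*

The matching algorithm needs very little memory. A *finite-state* rank policy draws each rank from a distribution determined by its state. After each request it updates the state, possibly at random, knowing only whether the request was a hit and which rank was hit or evicted.

**Theorem 1.5.** *For $k\ge16$ and $s\ge1$, there is a finite-state rank policy with $O(\log k\log\log k)$ states and a menu of size $s$ that is $O(\log k+(\log^2k)/s)$-competitive for every $n$.*

Every algorithm has ratio at least $H_k$ when $n>k$ [FKL+91], so this is optimal for every $s$. For $s=1$ the policy is memoryless, so Theorem 1.3 is tight as well. Since a policy with $s$ states has a menu of size $s$, we also obtain:

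**Corollary 1.6.** *Let $n>k$. For a finite-state rank policy to be $O(\log k)$-competitive, $\log_2\log k-O(1)$ bits of state are necessary and $\log_2\log k+O(\log\log\log k)$ bits are sufficient.*

Finally, for memoryless policies we obtain an explicit leading constant.

**Theorem 1.7.** *For $n\ge k+1$, memoryless policies have ratio at least $\frac6{\pi^2}(H_k-1)^2$.*

Private algorithms may incur dummy misses [GKM+]. Dummy misses that do not change the recency order and are not shown to the policy only add to the cost. Thus Theorems 1.3, 1.4, and 1.7 also apply to every cost-DP algorithm obtained by adding such misses to a policy in the respective class, whatever the privacy parameters.

**Related Work.** Reineke and Salinger [RS15] introduced LRU-Random, a randomized LRU that favors evicting older pages. Raghavan and Snir [RS94] studied the trade-off between memory and randomness in caching. For the classes above, the best lower bound we know of in earlier work is the general bound $H_k$.

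Technically, the closest work is that of Dietzfelbinger, Rowe, Wegener, and Woelfel [DRWW08]. They prove that *blind search* on $\{0,\dots,k\}$ with a fixed step distribution takes $\Omega(\log^2k)$ steps, because one distribution cannot give large weight to every scale. Theorem 1.4 uses the same principle, and bounds of the same form are known for greedy routing [DW09]. We prove Theorem 1.7 by a reduction to blind search, for which we sharpen their $\Theta(\log^2k)$ to $\frac6{\pi^2}\ln^2k+O(\log k)$.

This principle does not suffice for Theorem 1.3, since a policy with a clock can visit the scales one after another. Our adversary therefore also chooses the number $c$ of absent pages, which determines how long the policy must stay at each scale. An inequality for the oscillations of a walk shows that no sequence of ranks has the right speed for many values of $c$.

**Motivation.** The two classes correspond to two restrictions that a designer might face.

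*Scenario 1: A controller without secrets.* Suppose that the recency list is protected but the timing of misses is visible. One may want the component that chooses ranks to use only this visible information, so that its state reveals nothing further about the requests. Theorem 1.3 says that such a component is at best a constant factor better than a fixed distribution.

*Scenario 2: A small register.* Suppose instead that the controller sees where each hit falls in the list but has only one short register. Corollary 1.6 gives the register length needed to match Marker up to a constant factor.

[^1]: This is how we formalize the randomized LRU of [GKM+]. Our bounds cover every choice of probabilities, and none of our proofs uses their analysis.

## 2 The Hard Request Sequences

Fix $k\ge16$ and $s\ge1$, taking $s=1$ for Theorem 1.3. Set
$$J=\lfloor\log_{16}k\rfloor,\qquad v_j=4^{2J-j}\ \ (j\in[J]),\qquad \Gamma=\{1,2,4,\dots,2^{J-1}\},$$
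$$B=2^Jk,\qquad N=\Big\lfloor\frac{J^2B}{10^5s}\Big\rfloor,\qquad M=N+1 .$$
Then $4v_1\le k$, and every $c\in\Gamma$ divides $B$ and is at most $\min(v_J,k^{1/4})$.

Given $c\in\Gamma$, the adversary uses the pages $[k+c]$ and maintains a set $U$ of pages that it is avoiding. A *flush* consists of $M$ passes over $[k+c]\setminus U$, each in increasing order. Repetition of this kind goes back to [FKL+91]. A flush is *complete* if one of its passes has no miss, in which case it ends with all of $[k+c]\setminus U$ in the cache. An incomplete flush has at least $M$ misses.

An *episode* begins with a flush for $U=\{k+1,\dots,k+c\}$ and continues with $B/c$ *phases*. Each phase starts with $|U|=c$ and proceeds as follows.

1. Replace $U$ by the $4v_1$ least recently requested of the $k$ pages outside $U$, and flush.
2. For $j=1,\dots,J$, run *stage* $j$, which starts with $|U|=4v_j$:
   - Toss a fair coin to select the older or the newer half of $U$. Remove that half from $U$, and flush.
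   - Repeat $v_j$ times: remove the oldest page from $U$, and flush.
3. Replace $U$ by its $c$ oldest pages, and flush.

The final $c$ pages of $U$ are not requested during the phase. An offline algorithm can evict exactly these, so it pays $c$ per phase and at most $k+B$ per episode, from any initial cache. *Padding* a sequence means inserting repetitions of the preceding request. These are hits and change neither the cache nor its order.

A *hole* is a page of $[k+c]$ that is not cached. A stage is *active* if, at its start, the half selected by the coin contains at least as many holes as the other half. Whatever the past, this has probability at least $1/2$.

We measure the usefulness of rank $i$ in stage $j$ by
$$w_j(i)=\frac{2(i+2^J)}{v_j}\cdot\mathbf 1[i\le4v_j].$$
Summing two geometric series gives, for every $i$,
$$\sum_{j=1}^Jw_j(i)\le\frac{32}3+\frac43=12.\tag{1}$$

**Lemma 2.1.** *Suppose that a rank policy starts an episode with a full cache and has at most $N$ misses in it. Then the ranks evicted in any active stage $j$ have total $w_j$-weight at least $c$.*

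*Proof.* All flushes are complete. Hence after the opening flush there are exactly $c$ holes, and at the end of each flush they all lie in $U$. Regard the holes as tokens: a miss moves a token from the requested page to the evicted page.

Write $v=v_j$, and let $y_1,\dots,y_{2v}$ be the half of $U$ that is kept, oldest first. Number the flushes of the stage $a=0,\dots,v$, so that flush $a$ has $U=\{y_{a+1},\dots,y_{2v}\}$. At least $c/2$ tokens start in the removed half. Fix one of them. Let its *height* be the largest $b$ such that it has visited $y_b$ in this stage, or $0$ if there is none. Its height is at least $a$ during flush $a$, and exceeds $v$ at the end of the stage.

Suppose that an eviction of rank $i$ during flush $a$ raises the height to $b$. Then $y_b\in U$. Every page outside the stage's initial set $U$ is more recent than $y_b$, so $i\le4v$. The pages $y_{a+1},\dots,y_b$ are at least as old as $y_b$, and at most $c$ of them are holes, so $i\ge b-a-c$. The height therefore rises by at most $i+c\le\frac v2w_j(i)$.

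It follows that the evictions moving this token have weight at least $2$. Each eviction moves only one token, so summing over the tokens proves the lemma. ∎

The next lemma reduces both lower bounds to a statement about one episode.

**Lemma 2.2.** *Suppose that a class of rank policies admits a length $T_0$, depending only on $k$ and $s$, with the following property. For every policy in the class and every prefix consisting of $1,\dots,k$ followed by padded episodes, there is a next padded episode of length $T_0$ on which the policy has more than $N$ misses with probability at least $1/10$. Then the class has ratio $\Omega(J^2/s)$.*

*Proof.* Given $T$ and a policy, request $1,\dots,k$, append $m=\lfloor(T-k)/T_0\rfloor$ such episodes one after another, and pad to length $T$. For $m\ge1$ we have $\mathsf{OPT}\le k+m(k+B)\le3mB$.

In expectation, at least $m/10$ episodes have more than $N$ misses. So with probability at least $1/20$, at least $m/20$ of them do. In that event the cost is at least
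$$\frac{mJ^2B}{2\cdot10^6s}\ \ge\ \frac{J^2}{1.2\cdot10^7s}\,\mathsf{OPT}+\frac{mJ^2B}{4\cdot10^6s}.$$
For fixed $k$ and $s$, the last term is linear in $T$. This proves the claim for probability $0.99$. Dividing by $20$ proves it in expectation. ∎

## 3 Lower Bound for Trace-Driven Policies

We first treat a sequence of ranks that is fixed in advance. We then pad the requests so that the timing of misses is of almost no use.

### 3.1 Oscillations of a Walk

For $S:\{0,\dots,N\}\to\mathbb R$, let $\Delta S(t)=S(t)-S(t-1)$ and $\mathrm{TV}(S)=\sum_t|\Delta S(t)|$. An interval of $[N]$ is an *$x$-oscillation* if it has a subinterval on which the increments sum to at least $x$ and a subinterval on which they sum to at most $-x$. These two subintervals may overlap. Let $\mathrm{osc}_x(S)$ be the maximum number of disjoint $x$-oscillations.

For each $x$ separately, $x\cdot\mathrm{osc}_x(S)\le\mathrm{TV}(S)$. We need the fact that different scales share this budget. It is a variant of the known relation between crossings and truncated variation [Łoc17], and we include a proof.

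**Lemma 3.1.** $\displaystyle\sum_{x\in\{2^r:\,r\in\mathbb Z\}}x\cdot\mathrm{osc}_x(S)\le4\,\mathrm{TV}(S)$.

*Proof.* Let $V(y)$ be the minimum of $\mathrm{TV}(f)$ over all $f$ with $\|f-S\|_\infty\le y$. Then $0\le V(y)\le\mathrm{TV}(S)$. By telescoping, it suffices to prove
$$V(x/8)-V(x/4)\ge\frac x4\,\mathrm{osc}_x(S).$$

Put $y=x/8$ and let $f$ attain $V(y)$. Set $e(0)=0$, let $e(t)$ be the point of $[-y,y]$ nearest to $e(t-1)+\Delta f(t)$, and put $g=f-e$. Then $\|g-S\|_\infty\le2y$. The increments $\Delta e(t)$ and $\Delta g(t)$ never have opposite signs, so $\mathrm{TV}(f)=\mathrm{TV}(g)+\mathrm{TV}(e)$. Moreover, $\Delta g(t)>0$ implies $e(t)=y$, and $\Delta g(t)<0$ implies $e(t)=-y$.

Within an $x$-oscillation of $S$, the function $f$ both rises and falls by at least $6y$, while $e$ changes by at most $2y$. So $g$ has both a positive and a negative increment there, and $e$ takes both of the values $\pm y$. Hence
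$$V(y)-V(2y)\ge\mathrm{TV}(e)\ge2y\cdot\mathrm{osc}_x(S).\qquad∎$$

### 3.2 A Fixed Sequence of Ranks

Fix $i_1,\dots,i_N\in[k]$, and write $w_j(I)=\sum_{t\in I}w_j(i_t)$. A *$c$-tour* is an interval of $[N]$ that contains pairwise disjoint subintervals $I_j$ with $w_j(I_j)\ge c$, for at least $J/4$ distinct indices $j$. Let $P_c$ be the maximum number of disjoint $c$-tours.

For a single $c$, the quantity $cP_c$ can be of order $N/J$. The next lemma gives the same bound for the sum over all $J$ values of $c$.

**Lemma 3.2.** $\sum_{c\in\Gamma}cP_c\le22000\,N/J$.

*Proof.* For each $c$, fix $P_c$ disjoint $c$-tours. Call a tour *short* if its length is at most $cJ^2/7000$, and let $F_c$ be the number of short ones. At most $7000N/(cJ^2)$ tours are not short, so
$$\sum_{c\in\Gamma}c(P_c-F_c)\le7000N/J.\tag{2}$$

Define the walks $S_j(t)=w_j([t])-216t/J$. By (1), $\sum_j\mathrm{TV}(S_j)\le228N$.

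Let $I$ be a short $c$-tour of length $\ell$. By (1) we have $12\ell\ge cJ/4$, that is, $\ell\ge cJ/48$. Again by (1), at most $J/16$ indices satisfy $w_j(I)>192\ell/J$. Since the $I_j$ are disjoint, at most $J/16$ indices satisfy $|I_j|>16\ell/J$. At least $J/8$ of the tour's indices satisfy neither inequality. For each such $j$,
$$\sum_{t\in I}\Delta S_j(t)\le-\frac{24\ell}J\le-\frac c2
\qquad\text{and}\qquad
\sum_{t\in I_j}\Delta S_j(t)\ge c-\frac{3456\,\ell}{J^2}\ge\frac c2 .$$
Thus $I$ is a $(c/2)$-oscillation of at least $J/8$ of the walks. Lemma 3.1 gives
$$\sum_{c\in\Gamma}\frac c2\cdot\frac J8\,F_c\le\sum_{j=1}^J\sum_{c\in\Gamma}\frac c2\,\mathrm{osc}_{c/2}(S_j)\le912N .$$
So $\sum_ccF_c\le14592N/J$. Adding (2) completes the proof. ∎

A *random episode* is obtained by choosing $c$ uniformly from $\Gamma$ and then tossing the coins.

**Lemma 3.3.** *Fix a full initial cache, its recency order, and ranks $i_1,\dots,i_N$. A policy that uses these ranks for its first $N$ evictions has more than $N$ misses on a random episode with probability at least $1/9$.*

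*Proof.* Let the policy use rank $1$ for any further evictions, which does not affect the event in question. Call a phase *rich* if at least $J/4$ of its stages are active. The expected number of inactive stages in a phase is at most $J/2$. By Markov's inequality, the phase is rich with probability at least $1/3$. So the fraction $\rho$ of rich phases satisfies $\mathbf E[\rho]\ge1/3$.

Suppose that there are at most $N$ misses. By Lemma 2.1, the evictions of each rich phase form a $c$-tour. These tours are disjoint, so $\rho\le cP_c/B$. By Lemma 3.2 and the choice of $N$,
$$\frac13\le\mathbf{Pr}[\text{more than $N$ misses}]+\frac1J\sum_{c\in\Gamma}\frac{cP_c}B\le\mathbf{Pr}[\text{more than $N$ misses}]+0.22 .$$
Finally, $1/3-0.22>1/9$. ∎

### 3.3 Hiding the Clock

We use Ramsey's theorem to remove the dependence on numerical values, as in [Yao81, MSM85]. The theorem states that for all $N,r,m$ there is a $T_0$ such that every $r$-coloring of the $N$-subsets of $[T_0]$ admits an $m$-set whose $N$-subsets all have the same color.

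*Proof of Theorem 1.3.* We verify the hypothesis of Lemma 2.2. Fix a trace-driven policy and a prefix. Pad all episodes to a common length $L$. Let $\mathcal W$ be the finite set of pairs $(C,\mathbf i)$, where $C$ is an ordered full cache over $[k+2^{J-1}]$ and $\mathbf i\in[k]^N$.

The seed determines the cache $C$ after the prefix, as well as the hit/miss sequence of the prefix. For positions $\mathbf t=(t_1<\dots<t_N)$ in $[T_0]$, it also determines the ranks $\mathbf i$ that the policy would name if its next $N$ misses occurred at these positions after the prefix. Let $\mu_{\mathbf t}$ be the resulting distribution of $(C,\mathbf i)$. For a given seed, $i_1,\dots,i_m$ depend only on $t_1,\dots,t_m$.

Color $\mathbf t$ by the vector $\mu_{\mathbf t}$, with each entry rounded down to a multiple of $1/(100|\mathcal W|)$. The number of colors depends only on $k$. So for some $T_0$ depending only on $k$, there is a set $X=\{x_1<\dots<x_{L+N}\}\subseteq[T_0]$ whose $N$-subsets have one color. Let $\mu$ be the distribution belonging to one of these subsets.

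Given an episode $\sigma$, place its $\ell$-th request at position $x_\ell$ and fill all other positions with padding. Let $G(\sigma)\subseteq\mathcal W$ consist of the pairs $\omega=(C,\mathbf i)$ for which serving $\sigma$ from $C$ with ranks $\mathbf i$ causes at most $N$ misses. If such a run has $m$ misses, let $\mathbf t(\omega)$ list their positions, followed by $x_{L+1},\dots,x_{L+N-m}$.

The run and the list $\mathbf t(\omega)$ are determined by $C,i_1,\dots,i_m$. Summing $\mu_{\mathbf t(\omega)}(\omega)$ over the unused ranks $i_{m+1},\dots,i_N$ gives exactly the probability that the policy produces this run. Therefore
$$\mathbf{Pr}[\text{at most $N$ misses on the padded }\sigma]=\sum_{\omega\in G(\sigma)}\mu_{\mathbf t(\omega)}(\omega)\le\mu(G(\sigma))+\frac1{100}.$$
The distribution $\mu$ does not depend on $\sigma$. By Lemma 3.3, the average of the right side over a random episode is at most $8/9+1/100<9/10$. Hence some episode satisfies the hypothesis of Lemma 2.2, and the ratio is $\Omega(J^2)=\Omega(\log^2k)$. ∎

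Ramsey's theorem makes the padded episodes extremely long. If the policy's sequence of ranks does not depend on the timing of its misses, this step is unnecessary, and episodes of length polynomial in $k$ suffice.

## 4 Policies with a Small Menu

### 4.1 Lower Bound

*Proof of Theorem 1.4.* Fix a policy and a prefix, and run an episode with $c=1$ and random coins. Let $G$ be the event that it causes at most $N$ misses. We show that $\mathbf{Pr}[G]\le9/10$. Fixing the coins and applying Lemma 2.2 then proves the theorem.

Let $m_j$ be the largest mean of $w_j$ under a distribution on the menu. By (1), $\sum_jm_j\le12s$. Among the first $N$ evictions of the episode, let $N_j$ count those that occur in stage $j$ of some phase, and let $W_j$ be their total $w_j$-weight. Since each rank is a fresh draw from the menu, $\mathbf E[W_j]\le m_j\mathbf E[N_j]$.

Suppose that $\mathbf{Pr}[G]>9/10$. Stage $j$ is run $B$ times and is active at least $B/2$ times in expectation. Lemma 2.1 gives $\mathbf E[W_j]\ge B/2-B/10$. In particular $m_j>0$, and by the Cauchy–Schwarz inequality,
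$$N\ge\sum_j\mathbf E[N_j]\ge\frac{2B}5\sum_j\frac1{m_j}\ge\frac{BJ^2}{30s}.$$
This contradicts the choice of $N$. ∎

### 4.2 A Matching Algorithm

The algorithm imitates Marker [FKL+91], replacing the marks by a probabilistic counter in the spirit of Morris [Mor78].

Let $K=\lfloor\log_2k\rfloor+1$ and $q=\lceil3\ln(2K)\rceil$. The *levels* are $a=2^{K-1},\dots,2,1$. Partition them into at most $s$ groups, each of size at most $g=\lceil K/s\rceil$. Each group contributes one distribution to the menu: choose $a'$ uniformly from the group, and then choose a rank uniformly from $[a']$.

Once the cache is full, the policy visits the levels cyclically in decreasing order, starting from the largest. At level $a$ it acts as follows.

- On a miss, it uses the distribution of the group containing $a$.
- A step is an *event* if a page of rank at most $a$ is hit or evicted. Each event is independently a *tick* with probability $\min(1,q/(4a))$.
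- After $q$ ticks, it moves to the next level.

This takes $Kq=O(\log k\log\log k)$ states. A *cycle* is one pass through all the levels. A completed cycle is *successful* if each level $a$ in it had at least $a$ events.

**Lemma 4.1.** *At the end of a successful cycle, every cached page has been requested during that cycle.*

*Proof.* Let $u$ count the cached pages not requested since the cycle began. They occupy ranks $1,\dots,u$, and $u$ never increases. At level $a$, every event decreases $u$ as long as $u\ge a$. So if $u<2a$ at the start of the level, then $u<a$ at its end. Initially $u=k<2^K$, and hence finally $u=0$. ∎

Divide the events of each visit to level $a$ into consecutive *blocks* of $\lceil a/2\rceil$ events, the last of which may be shorter. A block ends at its last event. At an eviction, order the $a$ oldest pages by the time of their next request, putting pages that are never requested again last. The eviction is *good* if its victim is among the last $\lceil a/2\rceil$ pages in this order. Every good eviction is an event.

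**Lemma 4.2.** *The victim of a good eviction stays out of the cache through the end of its block.*

*Proof.* Before the victim is requested again, $\lfloor a/2\rfloor$ other pages among the $a$ oldest are requested. Each of them keeps rank at most $a$ until it is first hit or evicted. So either the level has ended by then, or each of these pages has caused a separate event. Together with the eviction itself, this gives $\lfloor a/2\rfloor+1\ge\lceil a/2\rceil$ events before the victim's next request. ∎

*Proof of Theorem 1.5.* Fix an optimal offline algorithm that loads pages only on demand and evicts only when its cache is full. Both algorithms have the same misses and the same contents until their caches fill. Afterwards, each eviction of our policy is good with conditional probability at least $1/(2g)$. It therefore suffices to bound the expected number of good evictions by $O(K)\cdot\mathsf{OPT}$, since $gK=O(\log k+(\log^2k)/s)$.

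Consider a block that ends at time $t$. Let $t_0$ be the starting time of the last successful cycle completed before the block, or the time at which the cache filled if there is no such cycle. Let $Z$ consist of the offline cache at time $t_0$ and the pages requested in $(t_0,t]$. By Lemma 4.1, all pages cached during the block lie in $Z$. By Lemma 4.2, the victims of its good evictions are distinct and are all absent at time $t$. So they number at most $|Z|-k$, which is at most the number of offline misses in $(t_0,t]$. Charge one unit to each of these misses.

An offline miss at time $r$ is charged only by blocks that end between time $r$ and the end of the first successful cycle beginning after that miss. We bound the expected number of these blocks, conditioning on the history through time $r$. We may continue the tick process beyond the end of the input, since this only adds blocks.

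The probability that a new visit to level $a$ has fewer than $a$ events is at most
$$\binom aq\Big(\frac q{4a}\Big)^q\le(e/4)^q\le\frac1{2K}.$$
So future cycles are successful independently, each with probability at least $1/2$. A visit to level $a$ has $\max(q,4a)$ events in expectation, and the remainder of a visit has no more. Thus a cycle, or the remainder of one, meets at most
$$\sum_a\Big(2+\frac{2\max(q,4a)}a\Big)\le10K+4q=O(K)$$
blocks in expectation. By Wald's identity, the expected charge to each offline miss is $O(K)$. ∎

The same two lemmas show why Theorem 1.3 needs many pages outside the cache.

**Proposition 4.3.** *For $k\ge16$, $c\ge1$, and $n\le k+c$, there is a trace-driven policy that is $O((c+\log\log k)\log k)$-competitive.*

*Proof.* Let level $a$ last for exactly $m=8c+\lceil8\ln(2K)\rceil$ evictions, each with a rank uniform in $[a]$. This policy is trace-driven, and Lemmas 4.1 and 4.2 still hold. At most $c$ pages are absent at any time, so a block has at most $c$ good evictions. A level with more than $2c$ good evictions therefore has two full blocks, and hence at least $a$ events.

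Each eviction is good with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, a level is completed with at most $2c\le m/4$ good evictions with probability at most $e^{-m/8}\le1/(2K)$. So each cycle that begins is successful or left unfinished with conditional probability at least $1/2$.

If a successful cycle has no offline miss, then by Lemma 4.1 the two caches agree at its end, and the policy's next miss is also an offline miss. Hence there are at most $2\,\mathsf{OPT}+1$ successful cycles. The expected number of cycles is therefore at most $4\,\mathsf{OPT}+4$, and each has at most $mK$ misses. ∎

## 5 Lower Bound for Memoryless Policies

In blind search [DRWW08] with a distribution $p$ on $[k]$, a token starts at a uniformly random $d\in[k]$. Each round draws $i\sim p$ and replaces $d$ by $d-i$ if $i\le d$. Let $\tau$ be the number of rounds until $d=0$.

**Lemma 5.1.** *For every $p$, we have $\mathbf E[\tau]\ge\frac6{\pi^2}(H_k-1)^2$. For $p_i=1/(iH_k)$, we have $\mathbf E[\tau]\le\frac6{\pi^2}H_k(H_k+1)$.*

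*Proof.* Put $h_i=1/i$, and define the symmetric bilinear forms
$$Q_d(x,y)=\sum_{i,j\in[d]:\ i+j>d}x_iy_j .$$
At position $d$, one round decreases the potential $\sum_{j\le d}y_j$ by $Q_d(p,y)$ in expectation. Since $\sum_{i+j=d}1/(ij)=2H_{d-1}/d$, we have $Q_d(h,h)-Q_{d-1}(h,h)=1/d^2$. Hence
$$\frac{\pi^2}6-\frac1d\le Q_d(h,h)\le\frac{\pi^2}6.\tag{3}$$

A single $Q_d$ need not be positive semidefinite, but the partial sums of these forms are. Indeed, a pair $i,j\le w$ occurs in $Q_d$ for exactly $\min(i,j,w+1-i,w+1-j)$ values of $d\le w$. Therefore
$$\sum_{d=1}^wQ_d(x,x)=\sum_{r=1}^{\lceil w/2\rceil}(x_r+\dots+x_{w+1-r})^2\ge0 .\tag{4}$$

Let $d_t$ be the position after $t$ rounds. As observed in [DRWW08], its law is a mixture of a point mass at $0$ and uniform distributions on initial segments $[w]$. This is because a step $i\le w$ fixes $[i-1]$, sends $i$ to $0$, and shifts the rest of $[w]$ onto $[w-i]$. So (4) implies $\mathbf E[Q_{d_t}(x,x)]\ge0$ for every fixed $x$.

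Let $\lambda=\mathbf E[H_{d_0}]=(1+1/k)H_k-1$ and $f(d)=\sum_{j\le d}(2h_j-\lambda p_j)$. Then $\mathbf E[f(d_0)]\ge\lambda$. Moreover,
$$\mathbf E[f(d_t)-f(d_{t+1})]=\frac1\lambda\,\mathbf E\big[Q_{d_t}(h,h)-Q_{d_t}(h-\lambda p,h-\lambda p)\big]\le\frac{\pi^2}{6\lambda}\,\mathbf{Pr}[d_t>0].$$
We may assume that $\mathbf E[\tau]<\infty$, so that $\mathbf E[f(d_t)]\to0$. Summing over $t$ gives $\mathbf E[\tau]\ge6\lambda^2/\pi^2$, which proves the lower bound.

For $p=h/H_k$, use the potential $H_d+\mathbf 1[d>0]$. It starts at no more than $H_k+1$. By (3), at any $d>0$ it decreases in expectation by $(Q_d(h,h)+1/d)/H_k\ge\pi^2/(6H_k)$. This proves the upper bound. ∎

*Proof of Theorem 1.7.* Fix $0\le\alpha<\frac6{\pi^2}(H_k-1)^2$. The open sets $\{p:\mathbf E[\min(\tau,\Lambda)]>\alpha\}$ increase with the integer $\Lambda$, and they cover the simplex by Lemma 5.1. By compactness, there are $\Lambda$ and $\eta>0$ such that $\mathbf E[\min(\tau,\Lambda)]\ge\alpha+\eta$ for every $p$.

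We use $k+1$ pages and flushes of $2\Lambda$ passes. After filling the cache, the adversary repeats the following phase, padded to a fixed length. Let $y_1,\dots,y_k$ be the $k$ most recently requested pages, oldest first, and let $y_0$ be the remaining page. Choose $D\in[k]$ uniformly, set $U=\{y_1,\dots,y_D\}$, and flush. Then remove $y_1,\dots,y_{D-1}$ from $U$ one at a time, flushing after each removal. An offline algorithm pays one miss per phase by replacing $y_D$ with $y_0$.

Suppose that the phase starts with its hole at $y_0$ and that all its flushes are complete. When a hole at $y_b$ with $b<D$ is requested for the first time in the phase, the $d=D-b$ oldest cached pages are $U=\{y_{b+1},\dots,y_D\}$. A rank $i\le d$ moves the hole to $y_{b+i}$. A rank $i>d$ moves it outside $U$, and the same flush then causes another miss with the same $d$ oldest pages. The misses stop when the hole reaches $y_D$. So they are exactly the rounds of a blind search started at $D$.

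Give each phase its own infinite supply of independent ranks, and let $\tau_1,\tau_2,\dots$ be the resulting independent search times. A phase with an incomplete flush has at least $2\Lambda$ misses, of which we assign $\Lambda$ to that phase and $\Lambda$ to the next. Every phase that receives no such assignment is covered by the previous paragraph. Hence $m$ phases cost at least $\sum_{r\le m}\min(\tau_r,\Lambda)$, while $\mathsf{OPT}\le k+m$ and $m=\Theta(T)$.

This sum has mean at least $(\alpha+\eta)m$. By Hoeffding's inequality, it exceeds $(\alpha+\eta/2)m$ with probability $1-o(1)$, uniformly in $p$. Fixing the adversary's choices by averaging, we conclude that the policy is not $(\alpha,o(T))$-competitive in either sense. ∎
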